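\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{SOR-like iteration and FPI are contractions: short proofs of their convergence and optimal iterative parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu=\|A^{-1}\|_2<1$. Liu, Luo, Chen and Han proved that the SOR-like iteration for the absolute value equations $Ax-|x|=b$ converges globally and linearly for $0<\omega<2/(1+\sqrt\nu)$, and that the fixed point iteration (FPI) does so for $0<\tau<2/(1+\nu)$. They also proved that the rate bounds are smallest at $\omega=\tau=1$, where the methods coincide. We give simpler proofs of these results under the same hypotheses. Two uses of the triangle inequality show that the SOR-like step is a contraction in the norm $\max\{\|x\|_2,\sqrt\nu\,\|y\|_2\}$. This gives existence, uniqueness and linear convergence together. The optimal parameter is found by completing a square. Two scalar examples show that the rate bounds are attained.

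\medskip
\noindent\textbf{Keywords.} Absolute value equations; SOR-like iteration; fixed point iteration; contraction; optimal iterative parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the absolute value equations (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
in which $A\in\R^{n\times n}$ and $b\in\R^n$ are given and $|x|$ is taken entry by entry. Such equations are closely tied to linear complementarity problems \cite{MM}, and deciding their solvability is NP-hard in general \cite{M07}. If $A$ is nonsingular and
\[
\nu:=\|A^{-1}\|_2<1,
\]
however, there is exactly one solution for every $b$ \cite{MM}. The many numerical methods for AVE~\eqref{eq:ave} are surveyed in \cite{survey}.

We study two methods that start from the equivalent system
\begin{equation}\label{eq:sys}
x=A^{-1}(y+b),\qquad y=|x|.
\end{equation}
The first relaxes both equations, and the second relaxes only the equation for $y$.

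\begin{algorithm}[SOR-like iteration, Ke and Ma \cite{KM}]
Choose $\omega>0$ and $x^{(0)},y^{(0)}\in\R^n$. For $k\ge0$, set
\begin{equation}\label{eq:sor}
\begin{cases}
x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\\
y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.
\end{cases}
\end{equation}
\end{algorithm}

\begin{algorithm}[FPI, Ke \cite{Ke}]
Choose $\tau>0$ and $x^{(0)},y^{(0)}\in\R^n$. For $k\ge0$, set
\begin{equation}\label{eq:fpi}
\begin{cases}
x^{(k+1)}=A^{-1}(y^{(k)}+b),\\
y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.
\end{cases}
\end{equation}
\end{algorithm}

The analyses in \cite{KM,Ke,CHYH} measure the error of the pair $(x,y)$ in Euclidean-type norms. This leads to a quartic condition on $\omega$ and, for FPI, to the restriction $\nu<\sqrt2/2$. Liu, Luo, Chen and Han \cite{LLCH} obtained, for every $\nu\in(0,1)$, the larger ranges
\[
0<\omega<\frac{2-2\sqrt\nu}{1-\nu}=\frac{2}{1+\sqrt\nu}
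\qquad\text{and}\qquad
0<\tau<\frac2{1+\nu}.
\]
They also showed that their rate bounds are minimized at $\omega=1$ and $\tau=1$. The same ranges follow from a theorem of Li, Chen and Han on a more general scheme \cite[Theorem~1, Corollaries~7 and~9]{LCH}.

The convergence proofs in \cite{LLCH,LCH} follow a common plan. Successive differences are bounded by means of a nonnegative $2\times2$ matrix. A root criterion for quadratics and a case distinction determine when its spectral radius is below one. A matrix Neumann series then shows that the iterates form a Cauchy sequence, and uniqueness is proved separately. To minimize the spectral radius, \cite{LLCH} examines its first three derivatives with respect to $\omega$.

We replace this plan by a contraction estimate in a weighted maximum norm. That technique is classical for relaxation methods. For linear systems, see Chazan and Miranker \cite{CM} and, closest in form to our estimate, Vigna \cite[Theorem~1]{V}. For nonlinear fixed point equations, see Robert, Charnay and Musy \cite{RCM} and Miellou \cite{Mi}. Banach's theorem has also been applied to other iterations for AVE, for instance in \cite{CYH}. Thus neither the convergence statements nor the general technique are new. The contributions of this paper are as follows.

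\begin{enumerate}
\item We observe that the single weight $\sqrt\nu$ makes the SOR-like step a contraction on the whole range of $\omega$. This reduces the main convergence theorem \cite[Theorem~3.1]{LLCH} to two inequalities, with no eigenvalues, matrix series or separate uniqueness argument.
\item We prove that $\omega=1$ is optimal \cite[Theorem~3.2]{LLCH} without differentiation. The proof also shows that the rate bound of the SOR-like iteration is never smaller than that of FPI with the same parameter.
\item We obtain the results for FPI \cite[Theorems~4.1 and~4.2]{LLCH} from a contraction in $y$ alone, and we check that the rate bounds of both methods are attained.
\end{enumerate}

Section~\ref{sec:pre} recalls Banach's theorem, the only result from the literature on which the proofs depend. Sections~\ref{sec:sor} and~\ref{sec:fpi} treat the SOR-like iteration and FPI; their four theorems are numbered as in \cite{LLCH}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} concludes.

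\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm and the matrix norm it induces, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices hold entry by entry. When AVE~\eqref{eq:ave} has a unique solution $x_*$, we put
\[
y_*=|x_*|,\qquad e^x_k=x^{(k)}-x_*,\qquad e^y_k=y^{(k)}-y_*,\qquad
E^{(k)}=\bigl(\|e^x_k\|_2,\ \|e^y_k\|_2\bigr)^\top .
\]

\section{Preliminaries}\label{sec:pre}

We use the inequality $\bigl\||u|-|v|\bigr\|_2\le\|u-v\|_2$, which follows from its scalar version, and the following standard theorem.

\begin{lemma}[Banach's fixed point theorem; see, e.g., {\cite[Section~5.1]{OR}}]\label{lem:banach}
Let $\|\cdot\|$ be a norm on $\R^m$ and let $0\le q<1$. Suppose that $T:\R^m\to\R^m$ satisfies $\|T(z)-T(\bar z)\|\le q\|z-\bar z\|$ for all $z,\bar z$. Then $T$ has exactly one fixed point $z_*$. Every sequence $z^{(k+1)}=T(z^{(k)})$ converges to $z_*$, and $\|z^{(k+1)}-z_*\|\le q\|z^{(k)}-z_*\|$.
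\end{lemma}

\section{Convergence and optimal iterative parameter of SOR-like iteration}\label{sec:sor}

\subsection{Convergence analysis}

Equip $\R^n\times\R^n$ with the norm
\[
\|(x,y)\|_\nu=\max\bigl\{\|x\|_2,\ \sqrt\nu\,\|y\|_2\bigr\}.
\]

\begin{theorem}\label{thm:sor}
Suppose that $A$ is nonsingular, $\nu=\|A^{-1}\|_2<1$ and
\begin{equation}\label{eq:range}
0<\omega<\frac{2}{1+\sqrt\nu}.
\end{equation}
Then AVE~\eqref{eq:ave} has exactly one solution $x_*$ for each $b\in\R^n$. From every initial pair, the iteration \eqref{eq:sor} converges linearly to $(x_*,|x_*|)$. More precisely, for all $k\ge0$,
\[
\|(e^x_{k+1},e^y_{k+1})\|_\nu\le q\,\|(e^x_k,e^y_k)\|_\nu,
\qquad\text{where}\quad q=|1-\omega|+\omega\sqrt\nu<1 .
\]
\end{theorem}

\begin{proof}
The hypotheses give $q=\max\{1-\omega(1-\sqrt\nu),\ \omega(1+\sqrt\nu)-1\}<1$.

Let $T$ be the map that performs one step of \eqref{eq:sor}. Take any two pairs. Denote their difference by $(u,v)$ and the difference of their images under $T$ by $(u',v')$, and put $d=\|(u,v)\|_\nu$. The two lines of \eqref{eq:sor} give, in turn,
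\begin{align}
\|u'\|_2&\le|1-\omega|\,\|u\|_2+\omega\sqrt\nu\,\bigl(\sqrt\nu\,\|v\|_2\bigr)\le qd\le d,\label{eq:one}\\
\sqrt\nu\,\|v'\|_2&\le|1-\omega|\,\bigl(\sqrt\nu\,\|v\|_2\bigr)+\omega\sqrt\nu\,\|u'\|_2\le qd.\label{eq:two}
\end{align}
So $T$ is a contraction with factor $q$. Since $\omega\ne0$, its fixed points are the solutions of \eqref{eq:sys}, that is, the pairs $(x,|x|)$ with $Ax-|x|=b$. Lemma~\ref{lem:banach} now gives every assertion.
\end{proof}

\begin{remark}
The right-hand sides in \eqref{eq:sys} have Lipschitz constants $\nu$ and $1$. Scaling $y$ by $\sqrt\nu$ makes both constants equal to $\sqrt\nu$, which explains the weight and the square root in \eqref{eq:range}. Unlike the norm used in \cite{KM,CHYH}, the norm $\|\cdot\|_\nu$ does not depend on $\omega$. As in \cite{LLCH}, unique solvability is proved along the way and is not assumed.
\end{remark}

\subsection{Optimal iterative parameter of SOR-like iteration}

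In \cite{LLCH}, a parameter is called optimal if it minimizes the spectral radius of
\[
W=\begin{bmatrix}a&\omega\nu\\ \omega a&a+\omega^2\nu\end{bmatrix},
\qquad a=|1-\omega|.
\]
To see the role of $W$, apply the first inequalities in \eqref{eq:one} and \eqref{eq:two} to $(u,v)=(e_k^x,e_k^y)$ and substitute one into the other. The result is $E^{(k+1)}\le WE^{(k)}$. The matrix $W$ has trace $2a+\omega^2\nu$ and determinant $a^2$. It therefore has two distinct nonnegative eigenvalues, of which the larger is
\begin{equation}\label{eq:rho}
\rho(W)=a+\frac\omega2\Bigl(\omega\nu+\sqrt{4a\nu+\omega^2\nu^2}\Bigr).
\end{equation}
As $W$ is nonnegative and diagonalizable, we recover the rate bound of \cite{LLCH}:
\[
E^{(k)}\le W^kE^{(0)}=O\bigl(\rho(W)^k\bigr).
\]
The function $g_\nu(\omega)$ minimized in \cite[Theorem~3.2]{LLCH} is $2\rho(W)$.

\begin{theorem}\label{thm:opsor}
Let $0<\nu<1$. For every $\omega>0$,
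\begin{equation}\label{eq:chain}
\rho(W)\ \ge\ |1-\omega|+\omega\nu\ \ge\ \nu .
\end{equation}
Moreover, $\rho(W)=\nu$ if and only if $\omega=1$. Hence $\omega=1$ is the unique minimizer of $\rho(W)$ in the range \eqref{eq:range}.
\end{theorem}

\begin{proof}
Since $0<\nu<1$, we have $a\ge(1-\omega)\nu$, with equality only at $\omega=1$. This is the second inequality in \eqref{eq:chain}. It also gives
\[
4a\nu+\omega^2\nu^2\ \ge\ 4(1-\omega)\nu^2+\omega^2\nu^2=(2-\omega)^2\nu^2 .
\]
So the square root in \eqref{eq:rho} is at least $(2-\omega)\nu$, and $\rho(W)\ge a+\omega\nu$. Finally, $\omega=1$ lies in the range \eqref{eq:range}, and there \eqref{eq:rho} equals $\nu$.
\end{proof}

\begin{remark}\label{rem:rho}
The inequality $\rho(W)<1$ was not needed above, but it is easy to recover. Let $D=\operatorname{diag}(\sqrt\nu,1)$. The nonnegative matrix $D^{-1}WD$ has row sums $q$ and $a+\omega\sqrt\nu\,q$. Under \eqref{eq:range} both are at most $q$, so $\rho(W)\le q<1$. At $\omega=2/(1+\sqrt\nu)$ both equal $1$, so $\rho(W)=1$.
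\end{remark}

\section{Convergence and optimal iterative parameter of FPI method}\label{sec:fpi}

\subsection{Convergence result of FPI}

The step \eqref{eq:fpi} does not use $x^{(k)}$, so no weight is needed.

\begin{theorem}\label{thm:fpi}
Suppose that $A$ is nonsingular, $\nu=\|A^{-1}\|_2<1$ and
\begin{equation}\label{eq:rangefpi}
0<\tau<\frac2{1+\nu}.
\end{equation}
Then AVE~\eqref{eq:ave} has exactly one solution $x_*$ for each $b\in\R^n$. From every initial pair, the iteration \eqref{eq:fpi} converges linearly to $(x_*,|x_*|)$. More precisely, for all $k\ge0$,
\begin{equation}\label{eq:errfpi}
\|e^x_{k+1}\|_2\le\nu\|e^y_k\|_2,\qquad
\|e^y_{k+1}\|_2\le p\,\|e^y_k\|_2,
\qquad\text{where}\quad p=|1-\tau|+\tau\nu<1 .
\end{equation}
\end{theorem}

\begin{proof}
The hypotheses give $p=\max\{1-\tau(1-\nu),\ \tau(1+\nu)-1\}<1$. We have $y^{(k+1)}=G(y^{(k)})$ with
\[
G(y)=(1-\tau)y+\tau\bigl|A^{-1}(y+b)\bigr|,
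\]
and $G$ is a contraction with factor $p$ in $\|\cdot\|_2$ by the triangle inequality. A pair $(x,y)$ solves \eqref{eq:sys} exactly when $G(y)=y$ and $x=A^{-1}(y+b)$. Lemma~\ref{lem:banach} therefore gives unique solvability and the bound on $e^y_{k+1}$. The other bound follows from $e^x_{k+1}=A^{-1}e^y_k$.
\end{proof}

\subsection{Optimal iterative parameter of FPI method}

In matrix form, \eqref{eq:errfpi} reads
\[
E^{(k+1)}\le UE^{(k)},\qquad U=\begin{bmatrix}0&\nu\\0&p\end{bmatrix}.
\]
The optimal $\tau$ is defined in \cite{LLCH} as the minimizer of $\rho(U)$.

\begin{theorem}\label{thm:opfpi}
Let $0<\nu<1$. Then $\tau=1$ is the unique minimizer of $\rho(U)$ in the range \eqref{eq:rangefpi}, and the minimum is $\nu$.
\end{theorem}

\begin{proof}
We have $\rho(U)=|1-\tau|+\tau\nu\ge(1-\tau)\nu+\tau\nu=\nu$, with equality exactly when $\tau=1$.
\end{proof}

\begin{remark}
At the optimal parameters $\omega=\tau=1$, both \eqref{eq:sor} and \eqref{eq:fpi} become
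\[
x^{(k+1)}=A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=|x^{(k+1)}|.
\]
This is the consistency of the two methods found in \cite{LLCH}. After its first step, the common scheme is the Picard iteration $x^{(k+1)}=A^{-1}(|x^{(k)}|+b)$ of \cite{RHF}. In addition, \eqref{eq:chain} says that $\rho(W)\ge\rho(U)\ge\nu$ whenever $\omega=\tau$.
\end{remark}

\section{Examples}\label{sec:ex}

Numerical experiments for both methods are reported in \cite[Section~5]{LLCH}. We add two examples that can be solved exactly; the proofs above do not depend on them. Let $n=1$, $0<\nu<1$ and $\lambda=\rho(W)$. The vector $w=(\omega\nu,\lambda-a)^\top$ is positive by \eqref{eq:rho}. It satisfies $Ww=\lambda w$, because the characteristic equation of $W$ reads $(\lambda-a)^2=\omega^2\nu\lambda$.

\begin{example}
Take $A=1/\nu$ and $b=0$, so that $x_*=y_*=0$. For $0<\omega\le1$, the step \eqref{eq:sor} acts on nonnegative pairs as multiplication by $W$. Starting from $w$, the iterates are $\lambda^kw$. Likewise, for $0<\tau\le1$, FPI started from $y^{(0)}=1$ gives $y^{(k)}=p^k$.
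\end{example}

\begin{example}
Take $A=-1/\nu$ and $b=-1-1/\nu$, so that $x_*=y_*=1$. Let $1<\omega\le2/(1+\sqrt\nu)$; then $\lambda\le1$ by Remark~\ref{rem:rho}. Whenever $x^{(k+1)}\ge0$, the step \eqref{eq:sor} gives
\[
e^x_{k+1}=-a\,e^x_k-\omega\nu\,e^y_k,\qquad e^y_{k+1}=-a\,e^y_k+\omega\,e^x_{k+1},
\]
which is multiplication of the error by $-W$. Start with the error $\varepsilon w$, where $0<\varepsilon\omega\nu<1$. By induction, $x^{(k)}$ stays positive and the $k$th error is $\varepsilon(-\lambda)^kw$.

Likewise, for $1<\tau\le2/(1+\nu)$, FPI started from $y^{(0)}=2$ gives $y^{(k)}=1+(-p)^k$ and $x^{(k+1)}=1-\nu(-p)^k>0$.
\end{example}

Thus $\rho(W)$ and $\rho(U)$ are the exact worst-case asymptotic rates over all problems with a given $\nu$. For an individual problem, a parameter other than $1$ may still be faster. At $\omega=2/(1+\sqrt\nu)$ and at $\tau=2/(1+\nu)$, the second example has period two. Hence neither convergence interval can be extended to its right endpoint.

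\section{Conclusions}\label{sec:con}

The SOR-like step is a contraction in one fixed norm throughout the range \eqref{eq:range}, and FPI is a contraction in $y$ throughout the range \eqref{eq:rangefpi}. Both optimal parameters come from the inequality $|1-t|\ge(1-t)\nu$. These observations prove the four theorems of \cite{LLCH}, with the same ranges and rate bounds, and with them the consistency of the two methods at $\omega=\tau=1$.

\end{document}
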